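# Budget Thresholds for Two-Sample Testing with Mini-Batch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper bounds on optimal transport (OT) built from mini-batch problems have been proposed as statistics for permutation tests, with a computational budget controlling their tightness. We determine how much budget such a test needs. In dimension $d\ge3$, with $k$ batches of size $n$, the worst-case detection threshold is of order $n^{-1/d}$ for every $k$ and every data-independent choice of up to $ke^{cn}$ mini-batch problems. At this scale there are alternatives against which the power tends to zero as data accumulate. A budget of $ke^{Cn}$ lowers the threshold by any prescribed factor. We also show that the usual mini-batch average gives a consistent test if and only if $d=1$ or $n=1$, and that slicing restores consistency in every dimension.

## 1 Introduction

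Exact OT is too expensive for large datasets, so it is commonly replaced by a combination of OT problems between mini-batches. Alvarez-Melis, Fusi, Mackey and Wagner (2022) arrange these combinations into a family of upper bounds. With $k$ batches per dataset, the naive average solves $k$ problems, the batch-hierarchical bound (BHOT) solves all $k^2$, and budget-constrained bounds lie in between. They use these bounds in permutation tests for distribution drift, and observe on MNIST that some cheap bounds are almost as powerful as BHOT.

A natural question is how much budget the *test* needs, as opposed to the bound. One might expect the minimum to suffice. The permuted statistics are inflated by mini-batching too, so calibration could cancel the inflation and let evidence accumulate over batches. This is what happens for block-averaged kernel tests.

In this work, we show that it does not happen for OT. In every dimension $d\ge2$ and at every batch size $n\ge2$, two different distributions can be cheaper to match than two samples from their mixture. Shuffling the datasets together then *raises* the statistic, and more data make rejection less likely.

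Our main result is that this effect survives the optimal coupling of batches until the budget per batch is exponential in the batch size. Below that budget, the worst-case detection threshold has the same order as for a single pair of batches. We also identify when the tests are consistent, give a repair that needs only $k$ batch comparisons, and exhibit an explicit rotation that all the bounds miss.

## 2 Related Work

**Mini-batch OT.** BHOT goes back to Nguyen et al. (2022). Bellemare et al. (2017) show that sample Wasserstein losses have biased gradients, and Boïté et al. (2026) study the error of expected batch costs and plans. Closest to our question, Fatras et al. (2021) study the sign of a debiased mini-batch loss, which compares the cross cost with the two within-distribution costs. A permutation test compares it with the cost under the mixture. We know of no earlier power analysis of the budget-constrained tests.

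**Two-sample tests.** Ramdas et al. (2017) survey Wasserstein tests. Maillard and Saumard (2026) give a sufficient separation for the full-sample Wasserstein permutation test, and Tran and Schreuder (2025) do so for its sliced version. Theorem 4.1(ii) is a routine bound of this kind, included to show that our lower bound is sharp. Block-averaged kernel tests are consistent at linear cost (Gretton et al., 2012; Zaremba et al., 2013).

**Techniques.** Our construction exploits the phenomenon behind a classical fact: $(1-|x|)_+$ is positive definite on the line but not in the plane (Askey, 1973). Perturbing many cells independently is Ingster's device, and our interpolation is of Margulis–Russo type. The path-exchange argument in §A.6 is standard in the theory of valuated matroids.

## 3 Testing with Mini-Batch Bounds

### 3.1 Bounds and designs

The ground cost is Euclidean, and distributions live on $[0,1]^d$ except in §5. We observe independent samples $\mathbf X\sim\alpha^{\otimes N}$ and $\mathbf Y\sim\beta^{\otimes N}$, each cut into $k$ consecutive batches of size $n=N/k$. Let $D_{st}$ be the OT distance between batch $s$ of $\mathbf X$ and batch $t$ of $\mathbf Y$.

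A *design* is a set $M\subseteq[k]^2$ that contains a perfect matching and is chosen independently of the data. Its budget is $B=|M|$, and $b=B/k$ is its budget per batch. It defines the bound
$$T_M=\min_{\text{perfect matchings }\sigma\subseteq M}\ \frac1k\sum_{s}D_{s,\sigma(s)}\ \ge\ \mathrm{OT}(\alpha_N,\beta_N),$$
where $\alpha_N,\beta_N$ are the empirical measures. We use two families of designs.

- **Grouped.** For $b$ dividing $k$, $M$ consists of $k/b$ diagonal squares of side $b$. The case $b=1$ is the naive average, and $b=k$ is BHOT.
- **Missing.** $M$ is the diagonal together with $B-k$ uniformly random further entries. This is BHOT-Missing, with the diagonal included to guarantee feasibility.

A *rule* is any statistic that is a convex combination of the $D_{st}$, with weights that may depend on the data. All the upper bounds of Alvarez-Melis et al. are rules, including the greedy, tree, star and proxy bounds.

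### 3.2 Permutation calibration

Fix a level $a\in(0,1)$ and a number of resamples $n_\pi\ge1/a$. As in their experiments, the test is one-sided. It recomputes the statistic $T$ after independent uniform permutations $\pi_j$ of the $2N$ pooled points, and rejects if
$$1+\#\{j:T^{\pi_j}\ge T\}\le a(n_\pi+1).$$
The test is *consistent* if its power tends to one for all $\alpha\ne\beta$ as $k\to\infty$ with $n$ fixed.

Let $\gamma=(\alpha+\beta)/2$. A superscript $\circ$ means that both datasets are drawn i.i.d. from $\gamma$. Power is governed by the *gaps*
$$\Delta_M=\mathbb ET_M-\mathbb ET_M^\circ,\qquad \Delta=\mathbb ED_{11}-\mathbb ED_{11}^\circ ,$$
the second being that of the naive average. A random design is conditioned on.

**Lemma 3.1.** *Let $\alpha,\beta$ be supported in a set of diameter $\Gamma$, and put $r_M=\exp(-N\Delta_M^2/(81\Gamma^2))$.*

1. *If $\Delta_M<0$, the test based on $T_M$ has power at most $8r_M/(1-a)$.*
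2. *If $\Delta_M>0$, it has power at least $1-16r_M/a$.*
3. *If $\Delta<0$, every rule has power at most $8k^2\exp(-n\Delta^2/(81\Gamma^2))/(1-a)$.*

All proofs are in Appendix A.

## 4 Power versus Budget

### 4.1 An exponential budget threshold

**Theorem 4.1 (Detection threshold).** *Let $d\ge3$. There are $c,C>0$, depending only on $d$ and $a$, such that the following hold for all $n\ge C$.*

*(i) There are $\alpha,\beta$ with $\mathrm{OT}(\alpha,\beta)\ge cn^{-1/d}$ such that, for every $k$ and every design with $B\le ke^{cn}$, the power is at most $C\exp(-ckn^{1-2/d})$.*

*(ii) If $\mathrm{OT}(\alpha,\beta)\ge Cn^{-1/d}$, every design has power at least $1-C\exp(-ckn^{1-2/d})$.*

*(iii) For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, if $B\ge ke^{C_\eta n}$, the Grouped and Missing tests have power at least $1-Ce^{-c_\eta k}$ whenever $\mathrm{OT}(\alpha,\beta)\ge\eta n^{-1/d}$.*

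In particular, BHOT fails against the pair in (i) for all $k\le e^{cn}$, although it solves every mini-batch problem. The exact OT test detects the same pair once $k$ exceeds a constant, by (ii) applied to one batch of size $N$.

Concentration of the individual $D_{st}$ does not give (i). Lemma 3.1(3) reaches only $k\le\exp(cn^{1-2/d})$. To reach the correct exponent, we couple the observed and mixed samples so that their large-scale fluctuations cancel in each block.

### 4.2 Consistency

Small batches and the plane are not exempt.

**Theorem 4.2 (Consistency threshold).** *Fix $d\ge2$ and $n\ge1$.*

*(i) If $b\to\infty$, the Grouped and Missing tests are consistent. In particular, so is BHOT.*

*(ii) For every fixed $b$ with $nb\ge2$, there are $\alpha\ne\beta$ against which the power of the Grouped test tends to zero exponentially in $k$.*

For $n\ge2$, the Grouped test is therefore consistent exactly when its budget is superlinear in $k$. The line behaves differently.

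**Theorem 4.3 (The line, and a repair).** *If $d=1$, then for every $n$,*
$$\Delta\ge\tfrac12\int(F_\alpha-F_\beta)^2,$$
*where $F_\alpha,F_\beta$ are the distribution functions. In any dimension, the naive average of the sliced 1-Wasserstein distances between batches gives a consistent test.*

For $n=1$, the sliced distance is a constant multiple of the Euclidean one. Hence **the naive mini-batch OT test is consistent if and only if $d=1$ or $n=1$**. Tightening a bound can also hurt: for $n=1$ and $d\ge2$, the Grouped test is consistent with $b=1$ and inconsistent with $b=2$.

### 4.3 Why mixing can raise the cost

Consider one moving point $z$ in $\mathbf X$ and one moving point $z'$ in $\mathbf Y$. Their direct cost $|z-z'|$ has a kink at $z=z'$, which helps the test. A second pair of points offers another matching, and so creates a kink of the opposite sign along a curve of values of $z-z'$.

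The Fourier transform of a measure on a curved arc decays. Because of this, we can choose an oscillating difference $\alpha-\beta$ that responds strongly to the second kink and weakly to the first. On the line the curve is a point, and there is no such decay.

## 5 Drift Detection under a Rotation

In high dimension, the failure occurs between distributions at constant distance, and for adaptive rules as well. Let $d=160n$ and let $\alpha$ be uniform on the vectors $\pm e_i$. Split the coordinates into $10n$ cells of size $16$. Obtain $\beta$ by applying the orthogonal $16\times16$ Hadamard matrix in each cell.

**Proposition 5.1.** *We have $\mathrm{OT}(\alpha,\beta)\ge\sqrt{3/2}$. There are $c,C>0$ depending only on $a$ such that, for $n\ge C$ and $1280\le k\le e^{cn}$, the exact OT test has power at least $1-Ce^{-cN}$, while every rule has power at most $Ce^{-cn}$.*

## 6 Discussion

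Permutation calibration controls the level of a mini-batch OT test, but in the worst case it does not remove the effect of mini-batch bias on power. Averaging sliced distances avoids the problem at linear budget, although the statistic is then no longer an upper bound on OT.

These are worst-case results for the one-sided test. They have small constants and do not contradict the MNIST experiments. Two questions remain open. We do not know whether Theorem 4.1(i) holds for adaptive rules over the full range $k\le e^{cn}$. We also do not know whether Theorem 4.2(ii) extends to all linear-budget designs when $n$ is small.

## References

- D. Alvarez-Melis, N. Fusi, L. Mackey, T. Wagner (2022). Budget-constrained bounds for mini-batch estimation of optimal transport. arXiv:2210.13630.
- R. Askey (1973). Radial characteristic functions. MRC Technical Report, University of Wisconsin.
- M. Bellemare et al. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
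- S. Boïté, J. Delon, K. Nadjahi (2026). Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.
- P. Buneman (1974). A note on the metric properties of trees. *J. Combin. Theory B* 17.
- K. Fatras et al. (2021). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.
- N. Fournier, A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *PTRF* 162.
- A. Gretton et al. (2012). A kernel two-sample test. *JMLR* 13.
- G. Maillard, A. Saumard (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.
- K. Nguyen et al. (2022). On transportation of mini-batches: a hierarchical approach. *ICML*.
- A. Ramdas, N. García Trillos, M. Cuturi (2017). On Wasserstein two-sample testing and related families of nonparametric tests. *Entropy* 19.
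- B. T. Tran, N. Schreuder (2025). Minimax-optimal two-sample test with sliced Wasserstein. arXiv:2510.27498.
- W. Zaremba, A. Gretton, M. Blaschko (2013). B-tests: low variance kernel two-sample tests. *NeurIPS*.

## Appendix A: Proofs

We write $W$ for the total cost of an optimal matching, so that a block has $W=nD_{st}$. We use the following bound (Fournier and Guillin, 2015). If $d\ge3$ and $\gamma$ is supported in a cube of side $\ell$, then
$$\mathbb ED^\circ_{11}\le C_d\,\ell\, n^{-1/d}.\tag{1}$$

### A.1 Proof of Lemma 3.1

Rejection requires at least $(1-a)n_\pi$ permuted values below $T$. Acceptance requires at least $\lfloor a(n_\pi+1)\rfloor\ge an_\pi/2$ values not below $T$. By Markov's inequality,
$$\text{power}\le\frac{\mathbb P(T^\pi<T)}{1-a},\qquad 1-\text{power}\le\frac2a\,\mathbb P(T^\pi\ge T).$$

Let $G$ depend on $r$ points of each dataset and change by at most $\Gamma/r$ when one point is replaced. McDiarmid's inequality gives $\mathbb P(|G-\mathbb EG|>x)\le2e^{-rx^2/\Gamma^2}$, and likewise for $G^\circ$.

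In $G^\pi$, the positions holding $\alpha$-points form a uniform subset of the $2r$ positions, of hypergeometric size $H$. In $G^\circ$ the same holds with binomial size $H'$. Taking these subsets nested gives a coupling with $|G^\pi-G^\circ|\le\Gamma|H-H'|/r$. Hoeffding's inequality bounds both $\mathbb P(|H-r|>y)$ and $\mathbb P(|H'-r|>y)$ by $2e^{-y^2/r}$. Hence
$$\mathbb P(|G^\pi-\mathbb EG^\circ|>x)\le6e^{-rx^2/(9\Gamma^2)}.$$

For parts 1 and 2, take $G=T_M$, $r=N$ and $x=|\Delta_M|/3$. For part 3, take $G=D_{st}$, $r=n$ and $x=|\Delta|/3$, with a union bound over blocks. Outside the exceptional event, every observed block value is below every permuted one. ∎

### A.2 Proofs of Theorems 4.1(ii), 4.1(iii) and 4.2(i)

By convexity, $\mathbb ET_M\ge\mathrm{OT}(\alpha,\beta)$. Also $\mathbb ET_M^\circ\le\mathbb ED_{11}^\circ$, so (1) and Lemma 3.1 give Theorem 4.1(ii).

Cut the cube into $m^d$ cells of side $1/m$. The *type* of a batch is its vector of cell counts. There are at most $K=2^{n+m^d}$ types, and batches of equal type are at distance at most $\sqrt d/m$. For two $\gamma$-datasets, let $V$ be half the $\ell_1$ distance between their type counts. Cauchy–Schwarz gives $\mathbb EV\le\sqrt{kK}$. Matching equal types within each group shows that the Grouped design satisfies
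$$\mathbb ET^\circ_M\le\sqrt d\,\big(1/m+11K/\sqrt b\,\big).\tag{2}$$

For Missing, let $b>3$ and $\delta=\sqrt{2/(b-1)}$. Except with probability $4^k(1-\delta^2)^{B-k}\le e^{-k/2}$, the design meets every rectangle with at least $\delta k$ rows and at least $\delta k$ columns. We prove (2) for such a design.

By duality, $kT_M=\sum_s(f_s+g_s)$ for some potentials with $f_s+g_t\le D_{st}\le\sqrt d$ on $M$. The $\lceil\delta k\rceil$-th largest values of $f$ and of $g$ sum to at most $\sqrt d$. After an additive shift, both are at most $\sqrt d/2$.

Let $S=\{s:f_s,g_s\le\sqrt d/2\}$. At most $2\delta k$ indices lie outside $S$. Each contributes at most $\sqrt d$, because $M$ contains the diagonal.

Take a maximal matching in $M\cap S^2$ among pairs of equal type. In each type it leaves fewer than $\delta k$ rows or fewer than $\delta k$ columns unmatched. So at most $K\delta k+V+2\delta k$ rows of $S$ are unmatched, and equally many columns. It follows that
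$$T_M\le\sqrt d\,\big(1/m+V/k+(K+4)\delta\big).$$
Since $b\le k$ and $\delta\le2/\sqrt b$, this implies (2).

For Theorem 4.1(iii), take $m=\lceil4\sqrt d\,n^{1/d}/\eta\rceil$. Then $\log K=O_{\eta,d}(n)$, so $b\ge e^{C_\eta n}$ gives $\Delta_M\ge\eta n^{-1/d}/2$. For Theorem 4.2(i), fix a large $m$ and let $b\to\infty$, so that eventually $\Delta_M\ge\mathrm{OT}(\alpha,\beta)/2$. Lemma 3.1 concludes both proofs. ∎

### A.3 Proof of Theorem 4.3

On the line, $n\,\mathbb ED_{11}=\int\varphi(F_\alpha,F_\beta)$, where $\varphi(x,y)=\mathbb E|\mathrm{Bin}(n,x)-\mathrm{Bin}(n,y)|$ with independent binomials. Let $0<y<x<1$ and $S=\mathrm{Bin}(n-1,x)-\mathrm{Bin}(n-1,y)$. Differentiating gives
$$(\partial_x-\partial_y)\varphi=2n\big[\mathbb P(S>0)-\mathbb P(S<0)+(x-y)\mathbb P(S=0)\big].$$
We have $\mathbb P(S=j)=r^j\,\mathbb P(S=-j)$ with $r=\frac{x(1-y)}{y(1-x)}$. For $j\ge1$,
$$\frac{r^j-1}{r^j+1}\ge\frac{r-1}{r+1}=\frac{x-y}{x+y-2xy}\ge x-y .$$
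The bracket is therefore at least $x-y$. Integrating from the midpoint gives
$$\varphi(x,y)-\varphi\big(\tfrac{x+y}2,\tfrac{x+y}2\big)\ge\tfrac n2(x-y)^2,$$
which proves the bound on $\Delta$.

Averaging over directions shows that the sliced statistic has a positive gap whenever $\alpha\neq\beta$, by the Cramér–Wold theorem. The proof of Lemma 3.1 applies to it unchanged. ∎

### A.4 A planar gadget

We work in the plane spanned by $e=e_1$ and $e_2$. Let $U$ be the disk of radius $3$. Let $p$ be a smooth probability density that is positive exactly on the open disk of radius $2$. For a step $h\le1/8$ and a function $F$ on $U^2$, define
$$\partial F(z,z')=\sum_{\tau,\tau'=\pm1}\tau\tau'F(z+\tau he,\,z'+\tau'he).$$
Every $F$ below is 1-Lipschitz in each argument, so $|\partial F|\le4h$. A symmetric $F$ is *conditionally positive* if $\sum c_ic_jF(z_i,z_j)\ge0$ whenever $\sum c_i=0$.

For a parameter $R$, define two atoms $v_\pm=\pm Re_1+\sqrt R\,e_2$ and the cost
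$$F_*(z,z')=\min\{|z-z'|+|v_--v_+|,\ |z-v_+|+|v_--z'|\}.$$

**Lemma A.1.** *For every $\delta\in(0,1)$ there are $h\le1/8$, $R>6$, $q>0$ and a random function $\psi:\mathbb R^2\to[-1,1]$, with $\mathbb E\psi(z)=0$ and $|\mathbb E\psi(z)\psi(z')|\le\frac12$, such that*
$$Q(F)=\tfrac14\iint\mathbb E[\psi(z)\psi(z')]\,\partial F(z,z')\,p(z)p(z')\,dz\,dz'$$
*has the following properties.*

*(a) $Q(F)\le\delta q$ if $F$ is conditionally positive, or is the minimum of some of the four functions $|z-v_\pm|+|z'-v_\pm|$.*

*(b) $Q(F)\ge-\delta q$ if $F$ is a finite minimum of functions $|z-z'|+\mathrm{const}$ and $|z-y|+|x-z'|+\mathrm{const}$, with $x,y\in\mathbb R^d$ at distance at least $1$ from $U$.*

*(c) $Q(F_*)\ge q$.*

*Proof.* Put $J_F(w)=\int\partial F(z,z-w)p(z)p(z-w)\,dz$ and $Q_\mu(F)=\int J_F\,d\mu$. Each $J_F$ is Lipschitz with an absolute constant.

**The random function.** Let $\sigma$ be the law of $\pm\big(\frac{1-u^2}2,u\big)$, with a fair sign and $u$ uniform on $[-\frac12,\frac12]$. On its support, $|w_1|\ge\frac38$ and $\frac12\le|w|\le\frac58$.

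The phase $\xi_1(1-u^2)/2+\xi_2u$ has either a second derivative, or a monotone first derivative, of size at least $|\xi|/3$. Van der Corput's lemma gives $\hat\sigma(\xi)=O(|\xi|^{-1/2})$. So for every $\lambda>0$ there is an $A$ such that the measure $\omega=\lambda\delta_0+A\,\mathcal N(0,I)$ satisfies $|\hat\sigma|\le\hat\omega$. Let $\mu=\omega+\sigma$. Then $0\le\hat\mu\le2\hat\omega$.

Let $\rho$ be the density of $\mu*\mathcal N(0,h^4I)$. Draw $\xi$ with density proportional to $\hat\rho$, and an independent uniform phase $\vartheta$. Set $\psi(z)=\cos(\langle\xi,z\rangle+\vartheta)$. Then $\mathbb E\psi(z)\psi(z')=\rho(z-z')/(2\rho(0))$. Since $J_F$ is Lipschitz,
$$8\rho(0)\,Q(F)=Q_\omega(F)+Q_\sigma(F)+O_\lambda(h^2).\tag{3}$$

For every $F$,
$$|Q_\omega(F)|\le C\lambda h+O_\lambda(h^2).\tag{4}$$
The atom of $\omega$ gives the first term. For the Gaussian part, a change of variables moves the difference in $z'$ onto the smooth weight. This leaves a product of two differences, each of size $O(h)$.

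Below we replace some functions by their uniform limits as $R\to\infty$. We choose $R$ last, so that the errors are at most $h^2$.

**Part (a).** If $F$ is conditionally positive, then $\partial F$ is a positive semidefinite kernel. Hence $\hat J_F\ge0$, and Fourier inversion gives $Q_\mu(F)\le2Q_\omega(F)$.

In the second case, use $|z-v_\pm|-R\to\frac12\mp z_1$. Up to a constant, the limit of $F$ is a minimum of some of the functions $\pm z_1\pm z_1'$. In each of the four sectors cut out by the lines $z_1=\pm z_1'$, it is a function of $z_1$ plus a function of $z_1'$. So $\partial F$ vanishes unless $|z_1-z_1'|\le2h$ or $|z_1+z_1'|\le2h$. The first condition never holds when $z-z'$ is in the support of $\sigma$. The second holds on a set of $z$ of $p$-measure $O(h)$. Thus $Q_\sigma(F)=O(h^2)$.

**Part (b).** Write $\partial F=S_+-S_-$, where
$$S_\pm=F(z+he,z'\pm he)+F(z-he,z'\mp he)-2F(z,z').$$
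Fix $w=z-z'$ in the support of $\sigma$. The piece attaining the minimum at $(z,z')$ touches $F$ from above and has bounded second derivatives nearby. Hence $S_-\le Ch^2$.

The term $S_+$ is a second difference of the Lipschitz function $z\mapsto F(z,z-w)$. Moving one difference onto $p(z)p(z-w)$ shows that its integral is $O(h^2)$. Thus $Q_\sigma(F)\ge-Ch^2$.

**Part (c).** The limit of $F_*-2R$ is $f(z-z')$, where $f(w)=\min\{|w|,1-w_1\}$. Its mixed difference is $2f(w)-f(w+2he)-f(w-2he)$.

On the arc with $w_1>0$ we have $|w|=1-w_1$. There,
$$f(w+2he)\le f(w)-2h,\qquad f(w-2he)\le|w-2he|\le f(w)+4h^2,$$
so the mixed difference is at least $2h-4h^2$. On the reflected arc $f(w)=|w|$, so it is at least $-Ch^2$. The integral $\int p(z)p(z-w)\,dz$ is bounded below for $|w|\le1$. Hence $Q_\sigma(F_*)\ge c_0h-Ch^2$ for a constant $c_0>0$.

Choose $\lambda$, and then $h$, so that the errors from (3), (4) and the three parts total at most $\delta c_0h/2$. The lemma follows with $q=c_0h/(16\rho(0))$. ∎

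**Sampling from the gadget.** Let $\varepsilon\le\frac12$. A point is $v_-$ or $v_+$ with probability $(1-\varepsilon)/2$ each, and is *light* with probability $\varepsilon$. A light point is $z+\tau he$, with $z\sim p$ and $\tau=\pm1$. We set $\mathbb E[\tau\mid z]=\psi(z)$ under $\alpha$, and $\mathbb E[\tau\mid z]=-\psi(z)$ under $\beta$. Under $\gamma$, the sign is fair.

Average over $\psi$. A single light point then has the same law as under $\gamma$. Two light points have a joint density in $[\frac12,\frac32]$ relative to their law under $\gamma$. For a cost $F$ of these two points,
$$\mathbb EF-\mathbb EF^\circ=\begin{cases}Q(F)&\text{if they are in the same dataset,}\\-Q(F)&\text{otherwise.}\end{cases}\tag{5}$$

### A.5 Proof of Theorem 4.2(ii)

Put $m=nb$ and use one gadget. The total cost of a group is a minimum over certain matchings between two sets of $m$ points. We bound the change in its expectation relative to $\gamma$, averaged over $\psi$. Condition on which points are light and on the atoms taken by the others.

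At most one light point causes no change. Three or more contribute $O_m(\varepsilon^3)$ in total. Exactly two occur with probability at most $2m^2\varepsilon^2$, and there are two cases.

- If they are in different datasets, Lemma A.1(b) and (5) bound the change by $\delta q$.
- If they are in the same dataset, each matching costs $|z-v_\pm|+|z'-v_\pm|$ plus a multiple of $2R$. The four variable terms differ by at most $12<2R$, so only the smallest multiple matters. Lemma A.1(a) gives the same bound.

Now consider one particular configuration. The first point of each dataset is light, the second point of $\mathbf Y$ is $v_+$, and all other points are $v_-$. This has probability at least $16^{-m}\varepsilon^2$. Both matchings defining $F_*$ are allowed, and by the triangle inequality no other matching is cheaper. So the change is at most $-q$.

The total change is therefore at most
$$-q\varepsilon^2(16^{-m}-2m^2\delta)+O_m(\varepsilon^3).$$
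This is negative if $\delta$, and then $\varepsilon$, are small. Fix a realization of $\psi$ with negative change and rescale into the unit cube. Then $\Delta_M$ is a negative constant independent of $k$, and Lemma 3.1 applies. ∎

### A.6 Proof of Theorem 4.1(i)

Apply Lemma A.1 with $\delta=1/480$, and set $\varepsilon=\min\{\frac12,q/(3840h)\}$ and $\kappa=q\varepsilon^2/2880$. The gadget lies within distance $2R$ of the origin. We place $n$ copies of it at well-separated sites. A constant $L\ge1$, depending only on $d$, is fixed in Step 3.

#### Step 1: Sites that rarely relay mass

Perturb $\mathbb Z^d$ by generic vectors of length at most $1/4$, periodically with an integer period greater than $2L+1$. Points within distance $L$ of a given point have distinct residues, so no three of them are collinear. By periodicity there is $\eta_L>0$ such that
$$|o'-o|+|o-o''|-|o'-o''|\ge\eta_L\tag{6}$$
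whenever $o',o''\ne o$ are within distance $L$ of $o$. The case $o'=o''$ is included.

Choose $n$ of these sites with indices in $\{1,\dots,\lceil n^{1/d}\rceil\}^d$. Fix $\Lambda>16R\max\{1,1/\eta_L\}$ and put a gadget at $\Lambda o$ for each site $o$. Each gadget has its own independent function $\psi_o$. A sample point picks a uniform site and is then drawn from its gadget.

The support lies in a cube of side $2\Lambda n^{1/d}$. By (1),
$$\mathbb EW^\circ\le2C_d\Lambda n.\tag{7}$$

Fix an optimal matching of a block. Call $o$ a *relay* if one of its $\mathbf X$-points and one of its $\mathbf Y$-points are matched to other sites $o'$ and $o''$. Exchanging the partners of these two points cannot lower the cost. So the left side of (6) is at most $16R/\Lambda<\eta_L$.

Hence $o'$ or $o''$ is farther than $L$ from $o$, and the corresponding edge has length at least $L\Lambda/2$. Each edge touches two sites, which gives
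$$\#\text{relays}\le\frac{4W}{L\Lambda}.\tag{8}$$

#### Step 2: Two points in the same dataset

Let $F(z,z')$ be the cost $W$ as a function of two points in the same dataset, with all other points fixed. We claim that $F$ is conditionally positive.

Superimpose optimal matchings for $(z_1,z_2)$ and for $(z_3,z_4)$, treating the $z_i$ as distinct vertices. The alternating path from $z_1$ ends at $z_3$ or $z_4$. Exchanging the two matchings along it gives, with $F_{ij}=F(z_i,z_j)$,
$$F_{12}+F_{34}\ge\min\{F_{13}+F_{24},\,F_{14}+F_{23}\}.$$
So $\ell(z,z')=F(z,z)+F(z',z')-2F(z,z')$ satisfies the four-point inequality
$$\ell_{12}+\ell_{34}\le\max\{\ell_{13}+\ell_{24},\,\ell_{14}+\ell_{23}\}.$$
Repeating points shows that $\ell$ is a pseudometric. Every finite pseudometric satisfying the four-point inequality embeds in a weighted tree (Buneman, 1974), and is thus a nonnegative combination of cut metrics. Therefore $\sum c_ic_j\ell_{ij}\le0$ whenever $\sum c_i=0$, which is the claim.

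#### Step 3: One block

Give each light point a second, independent fair sign $\tau^\circ$. Let $W$ be the cost with the signs $\tau$, and $W^\circ$ the cost with the signs $\tau^\circ$. This couples a block from $(\alpha,\beta)$ with a block from $(\gamma,\gamma)$.

Call a site *crowded* if it has at least three light points. Call it *special* if it holds exactly four points: a light point and $v_-$ from $\mathbf X$, and a light point and $v_+$ from $\mathbf Y$. Let $N_*$ count special sites, $N_2$ sites with exactly two light points, and $N_3$ light points at crowded sites. Then
$$\mathbb EN_*=n\Big[\tfrac{\varepsilon(1-\varepsilon)}2\big(1-\tfrac1n\big)^{n-1}\Big]^2\ge\frac{\varepsilon^2n}{120},\qquad\mathbb EN_2\le2\varepsilon^2n,\qquad\mathbb EN_3\le4\varepsilon^3n .$$
So $Z=qN_*-\delta qN_2-2hN_3$ has mean at least $6\kappa n$. It has bounded differences in the $2n$ points. By McDiarmid's inequality, $Z\ge5\kappa n$ except with probability $e^{-cn}$.

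Let $\mathcal S$ record the site and kind (light, $v_-$ or $v_+$) of every point, together with $(z,\tau^\circ)$ for light points at crowded sites. Let $W'$ be the cost that uses $\tau^\circ$ at crowded sites and $\tau$ elsewhere. Then $|W-W'|\le2hN_3$.

Condition on $\mathcal S$. Under the law $\mathbb P_\theta$, let each uncrowded site independently use $\tau$ with probability $\theta$, and $\tau^\circ$ otherwise. The expected cost interpolates between $\mathbb E[W^\circ\mid\mathcal S]$ and $\mathbb E[W'\mid\mathcal S]$. Its derivative in $\theta$ is $\sum_oI_o$, where $I_o$ is the expected effect of switching site $o$ from $\tau^\circ$ to $\tau$.

To bound $I_o$, condition also on all points outside $o$. These are independent of $\psi_o$.

- If $o$ has at most one light point, then $I_o=0$.
- If $o$ has two light points, then $I_o\le\delta q$. This follows from (5), Step 2 and Lemma A.1(a,b).
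- If $o$ is special, write the cost as $F_*+W_{\rm out}-\mathcal E$, where $W_{\rm out}$ is the optimal cost of the outside points alone. Here $\mathcal E\ge0$, and $\mathcal E=0$ unless $o$ is a relay. By Kantorovich duality, matching cost is a norm of the difference of the two counting measures, so $\mathcal E\le2F_*\le6R$.

In the last case, the density bounds stated before (5) show that switching changes the mean of $\mathcal E$ by at most half its mean under fair signs. This is at most its mean under $\mathbb P_\theta$. Lemma A.1(c) then gives
$$I_o\le-q+6R\,\mathbb P_\theta(o\text{ is a relay}).$$

Any two configurations consistent with $\mathcal S$ differ in cost by at most $12n$, since $U$ has diameter $6$. Sum over sites, use (8), and integrate over $\theta$. With $\chi=24R/(L\Lambda)$, we obtain almost surely
$$\mathbb E[W'-W^\circ\mid\mathcal S]\le-qN_*+\delta qN_2+\chi(W^\circ+12n).$$
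By (7), we can fix $L$ depending only on $d$ so that $12\chi\le\kappa$ and $\chi\,\mathbb EW^\circ\le\kappa n$.

Given $\mathcal S$, the random variables belonging to different uncrowded sites are independent. Resampling one site changes $W'-W^\circ$ by at most $24$. So $W'-W^\circ$ exceeds its conditional mean by more than $\kappa n$ with probability at most $e^{-cn}$.

Combining these estimates, with probability at least $1-2e^{-cn}$,
$$W\le(1+\chi)W^\circ-3\kappa n .$$
Let $\Xi=(W-(1+\chi)W^\circ+3\kappa n)_+$. We always have $\Xi\le(4h+3\kappa)n$. We can therefore fix realizations of the functions $\psi_o$ for which
$$\mathbb E\,\Xi\le Cne^{-cn}.\tag{9}$$
This defines $\alpha$ and $\beta$. They do not depend on $k$ or $M$.

#### Step 4: An arbitrary design

Couple the full datasets point by point as in Step 3, so that every block satisfies (9). Evaluate the observed block costs along the matching in $M$ that is optimal for the $\gamma$-datasets. This gives
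$$T_M\le(1+\chi)T_M^\circ-3\kappa+\frac1N\sum_{(s,t)\in M}\Xi_{st}.$$
Since $\chi\,\mathbb ET_M^\circ\le\chi\,\mathbb EW^\circ/n\le\kappa$, we get
$$\Delta_M\le-2\kappa+Cbe^{-cn}\le-\kappa$$
when $b\le e^{cn/2}$ and $n$ is large.

Rescaling into the unit cube gives $\Delta_M\le-\kappa n^{-1/d}/(2\Lambda)$, and Lemma 3.1 yields the bound on the power. Finally, coupling the samples optimally point by point shows that
$$|\Delta|\le\mathrm{OT}(\alpha,\gamma)+\mathrm{OT}(\beta,\gamma)=\mathrm{OT}(\alpha,\beta).$$
The naive design therefore gives $\mathrm{OT}(\alpha,\beta)\ge\kappa n^{-1/d}/(2\Lambda)$. ∎

### A.7 Proof of Proposition 5.1

Points in different cells are at distance $\sqrt2$. An $\alpha$-point and a $\beta$-point in the same cell are at distance $\sqrt{3/2}$ or $\sqrt{5/2}$, with equal probability. This gives the bound on $\mathrm{OT}(\alpha,\beta)$. Put $g=\sqrt2-\sqrt{3/2}$.

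For two $\gamma$-batches,
$$\mathbb EW^\circ\ge\sqrt2\,n-\sum_{i,j}\mathbb E\big(\sqrt2-|X_i-Y_j|\big)_+=\sqrt2\,n-\frac n{10}\Big(\frac g4+\frac{\sqrt2}{64}\Big)\ge(\sqrt2-0.007)\,n .$$

Under $(\alpha,\beta)$, the expected number of cells with exactly one point from each batch is $\frac n{10}(1-\frac1{10n})^{2n-2}\ge0.08n$. Match those pairs that are at distance $\sqrt{3/2}$, and match the remaining points uniformly at random. The expected number of randomly matched pairs sharing a cell is at most the expected maximum cell load, which is $O(\log n)$. Hence
$$\mathbb EW\le(\sqrt2-0.04g)\,n+O(\log n)\le(\sqrt2-0.0075)\,n+O(\log n).$$
So $\Delta\le-0.0004$ for large $n$, and Lemma 3.1(3) with $\Gamma=2$ proves the claim about rules.

The mixture $\gamma$ has $640n$ atoms. Bounding OT by twice the total variation distance, two samples of size $N$ from $\gamma$ have expected OT distance at most $\sqrt{1280/k}\le1$. The exact statistic therefore has gap at least $\sqrt{3/2}-1$. Lemma 3.1(2), applied to one batch of size $N$, completes the proof. ∎
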